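# Splitting Half-Integer ATSP Vertices: Short Proofs of the Cycle Cover Decomposition and the Circuit Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sosso, Bernardelli, and Gualandi enumerate the half-integer vertices of the subtour elimination polytope of the Asymmetric Traveling Salesman Problem (ATSP) by means of a structure theorem: each such vertex is the average of two cycle covers. We prove this theorem by an induction whose only step merges two rows of a table. The proof uses no matching theorem, auxiliary graph, or alternating cycle, and it extends to every denominator. We also give a short correctness proof of their circuit algorithm for recognizing vertices, in which a two-coloring argument replaces the rank computations and the case analysis. Both proofs are self-contained and allow arcs of value one.

## 1 Introduction

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest directed cycle through all $n$ nodes of a weighted digraph. Its standard linear relaxation uses the subtour elimination constraints of Dantzig, Fulkerson, and Johnson [3]. For metric costs, the integrality gap of this relaxation is at least 2 [2, 4] and is bounded by a constant [11, 14].

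For small $n$, the gap can be studied by solving one auxiliary linear program for each vertex of the relaxation, as done by Elliott-Magwood [4] and by Vercesi et al. [13]. Sosso, Bernardelli, and Gualandi [10] carried this out for the half-integer vertices with $n\le 12$. Their search rests on a structure theorem [10, Theorem 2], which writes every half-integer vertex as the average of two cycle covers. A *circuit algorithm* [10, Proposition 2] then decides which of these averages are vertices.

The proof of the structure theorem in [10] builds a bipartite graph, verifies Hall's condition, applies Hall's theorem to obtain one cover, and checks that the remainder is another. The statement is also the degree-two case of Kőnig's theorem on regular bipartite multigraphs [7]. The simplest earlier proof we know is the classical one for that case: split each node in two, decompose the resulting 2-regular multigraph into cycles, observe that these are even, and color each one alternately. Such arguments go back to Petersen [8]; see also Gabow [5].

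*Our contributions.* We prove the structure theorem (Theorem 1) without any of these four steps. We list the two successors of each node in a table and rearrange the table by one local reduction (Lemma 1). Its columns are then the two covers. The same lemma gives the extension to all denominators in [10, Remark 1]. The classical proof is already short, so the saving over it is modest. The saving is larger for the circuit algorithm. Its proof in [10] passes through a merging proposition and two lemmas on ranks, with an induction over the possible types of merge. We obtain it from one observation on the equations $z_e+z_f=0$ (Lemma 2).

The two lemmas are classical facts, and we claim only their use here. Lemma 1 says that every multigraph has a balanced orientation. Its reduction is the familiar splitting-off of two edges, used for instance in [6]. Read in the bipartite graph, it is the degree-two case of the reduction in Rizzi's proof of Kőnig's theorem [9]. Rebalancing two colors at a time, as in Corollary 1, follows de Werra [15]. Lemma 2 is the kernel form of the rank formula for incidence matrices [12]; Behrend [1] obtains a related vertex criterion for fractional $b$-matching polytopes.

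The gap values $7/5$, $10/7$, and $56/39$ reported in [10] for $n=10,11,12$ are the output of a computer search. We simplify the mathematics behind that search and do not rederive its output.

*Outline.* Section 2 proves the structure theorem, and Section 3 treats the circuit algorithm. Section 4 concludes. Appendix A gives an example that separates the two stopping rules stated in [10].

## 2 Subtour polytope and vertex decomposition

### 2.1 The subtour polytope

Let $(V,E)$ be the complete loopless digraph on $n\ge 3$ nodes. We write $\delta^+(S)$ and $\delta^-(S)$ for the sets of arcs leaving and entering $S\subseteq V$, and $x(F):=\sum_{e\in F}x_e$. The subtour elimination polytope $\mathfrak P^n\subset\mathbb R^E$ is given by

$$
\begin{aligned}
x(\delta^+(w))=x(\delta^-(w))&=1 && \forall w\in V, &&\text{(1a)}\\
x_e&\ge 0 && \forall e\in E, &&\text{(1b)}\\
x(\delta^+(S))&\ge 1 && \forall S\subset V,\ 2\le |S|\le n-2. &&\text{(1c)}
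\end{aligned}
$$

Let $\mathfrak Q^n\supseteq\mathfrak P^n$ be the polytope defined by (1a) and (1b) alone. A *cycle cover* is a set of arcs that leaves and enters each node exactly once. We identify it with its characteristic vector.

**Definition 1** (Half-integer points). A point $x\in\mathfrak Q^n$ is *half-integer* if $2x$ is integral, and *pure* if moreover no entry equals 1. For half-integer $x$, let $D_x$ be the multiset of arcs containing $2x_e$ copies of each $e\in E$.

By (1a), two arcs of $D_x$ leave each node and two enter it.

### 2.2 Splitting half-integer solutions

Consider a finite table of symbols with two columns. To *flip* a row is to exchange its two entries. The table is *balanced* if, for each symbol, the numbers of its occurrences in the two columns differ by at most one.

**Lemma 1.** *Every table with two columns can be balanced by flipping some rows.*

*Proof.* We use induction on the number of rows. If no symbol occurs in two different rows, the table is balanced. Otherwise, after flips, two rows read $(a,v)$ and $(v,b)$, where $a,b,v$ need not be distinct. Replace them by the single row $(a,b)$ and balance the shorter table. Now put the two rows back in its place, flipping both if $(a,b)$ was flipped. The net effect is to add one $v$ to each column, so the table stays balanced. □

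**Theorem 1** (Structure theorem). *Every half-integer $x\in\mathfrak Q^n$, and in particular every half-integer vertex of $\mathfrak P^n$, can be written as*

$$x=\tfrac12y^1+\tfrac12y^2,$$

*where $y^1,y^2$ are cycle covers that partition $D_x$.*

*Proof.* For each node $u$, write a row containing the heads of the two arcs of $D_x$ that leave $u$. Each node occurs exactly twice in this table, so after balancing it occurs once in each column. Let $y^i$ consist of the arcs from each node $u$ to the $i$-th entry of its row. Then $y^i$ leaves and enters every node once, and $y^1,y^2$ partition $D_x$. □

**Remark 1.** The covers are called edge-disjoint in [10, Theorem 2]. In any decomposition $y^1+y^2=2x$, the two covers, viewed as subsets of $E$, share exactly the arcs with $x_e=1$. They are therefore disjoint in $E$ precisely when $x$ is pure, which is the case enumerated in [10]. For other vertices, such as tours, disjointness can only refer to the copies in $D_x$. Theorem 1 covers both cases.

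**Corollary 1** (Arbitrary denominators). *If $x\in\mathfrak Q^n$ and $\alpha x$ is integral for a positive integer $\alpha$, then $x$ is the average of $\alpha$ cycle covers.*

*Proof.* Form a table with $\alpha$ columns in which row $u$ contains each $v\ne u$ exactly $\alpha x_{uv}$ times. Let $m_{vi}$ count the occurrences of $v$ in column $i$, and order the entries within the rows so as to minimize $\sum_{v,i}m_{vi}^2$.

Suppose that $m_{vi}\ge m_{vj}+2$ for some $v,i,j$, and apply Lemma 1 to columns $i$ and $j$. For every node $w$, this preserves $m_{wi}+m_{wj}$ and makes $|m_{wi}-m_{wj}|$ as small as that sum allows. The difference strictly decreases for $w=v$, so the sum of squares decreases, a contradiction.

Thus $m_{v1},\dots,m_{v\alpha}$ differ by at most one. Their sum is $\alpha$, so all equal 1, and each column defines a cycle cover as before. □

## 3 Extremality and the circuit algorithm

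An average of two cycle covers may lie in $\mathfrak P^n$ without being a vertex. In this section we decide which case occurs by describing the directions along which the point can move.

**The graph of tight pairs.** Fix a half-integer $x\in\mathfrak P^n$ and let $H:=\{e\in E\mid x_e=1/2\}$. Call $S\subset V$ *tight* if $x(\delta^+(S))=1$. The equations (1a) say that all singletons and their complements are tight. Within the support of $x$, a tight set is left either by one arc of value 1 or by two arcs of $H$.

**Definition 2** (Tight pairs). Two distinct arcs of $H$ form a *tight pair* if they leave the same tight set. Let $T$ be the set of tight pairs. For $A\subseteq T$, let $G_A$ be the undirected graph with node set $H$ and edge set $A$, and let

$$Z_A:=\{z\in\mathbb R^H\mid z_e+z_f=0\ \text{ for all }\{e,f\}\in A\}.$$

For each bipartite component $K$ of $G_A$, let $z^K$ be $+1$ on one side of $K$, $-1$ on the other, and $0$ outside $K$.

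**Lemma 2.** *The vectors $z^K$ form a basis of $Z_A$.*

*Proof.* These vectors lie in $Z_A$ and have disjoint nonempty supports. Any $z\in Z_A$ is negated at each step of a walk in $G_A$. Hence it vanishes on each component with an odd cycle, and is a multiple of $z^K$ on each bipartite component $K$. □

**Theorem 2** (Vertex criterion). *A half-integer $x\in\mathfrak P^n$ is a vertex if and only if $G_T$ has no bipartite component.*

*Proof.* The point $x$ fails to be a vertex exactly when $x\pm\varepsilon z\in\mathfrak P^n$ for some $z\ne0$ and $\varepsilon>0$. For small $\varepsilon$, only the constraints active at $x$ matter, and they require

$$z_e=0\ \text{ whenever }x_e=0,\qquad z(\delta^+(S))=0\ \text{ whenever }S\text{ is tight}.\tag{2}$$

If $x_{uv}=1$, then $S=\{u\}$ gives $z_{uv}=0$. So every solution of (2) vanishes outside $H$. For vectors vanishing outside $H$, the nontrivial equations in (2) are $z_e+z_f=0$ for $\{e,f\}\in T$. Thus $x$ is a vertex if and only if $Z_T=\{0\}$, and Lemma 2 applies. □

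**The circuit algorithm.** Let $\mathrm{Deg}\subseteq T$ consist of the pairs of arcs of $H$ with a common tail or a common head. Every arc of $H$ belongs to such a pair. In our notation, [10, Definition 4] reads as follows.

**Definition 3** (Circuits). Let $\mathrm{Deg}\subseteq A\subseteq T$. Two arcs of $H$ lie in the same *circuit* if a walk of even length joins them in $G_A$. The *dual* of a circuit is the circuit containing its neighbors. A circuit is *shorted* if it is its own dual.

A bipartite component thus consists of two circuits, its sides, which are dual to each other. Any other component is one shorted circuit, because a detour around an odd cycle changes the parity of a walk.

**Proposition 1** (Correctness of the circuit algorithm). *Start with $A=\mathrm{Deg}$ and let $c$ be half the number of circuits. Insert the remaining tight pairs into $A$ in any order. When inserting $\{e,f\}$, decrease $c$ by one unless the current circuits of $e$ and $f$ are dual to each other or are both shorted. Then $x$ is a vertex if and only if $c=0$ at some stage.*

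*Proof.* We show that $c=\dim Z_A$ throughout. Each arc of $H$ lies in exactly one of the covers of Theorem 1, and the two arcs of a pair in $\mathrm{Deg}$ lie in different covers. So $G_{\mathrm{Deg}}$ is bipartite, and the equality holds initially by Lemma 2.

A new equation $z_e+z_f=0$ lowers the dimension by one unless every basis vector $z^K$ already satisfies it. This exception occurs exactly when $e$ and $f$ lie on opposite sides of one bipartite component, or when neither lies in a bipartite component. These are the cases in which $c$ is left unchanged.

The counter never increases and ends at $\dim Z_T$, so Lemma 2 and Theorem 2 give the claim. □

**Remark 2.** The merging rule and the rank formula of [10] are not needed above, but both can be read off $G_A$. Inserting $\{e,f\}$ creates new walks of length two between distinct arcs only from $e$ to the neighbors of $f$ and from $f$ to the neighbors of $e$. So the circuit of each of the two arcs merges with the dual of the circuit of the other, which is [10, Proposition 1]. By Lemma 2, the equations within a component $K$ have rank $|K|-1$ if $K$ is bipartite and $|K|$ otherwise, which is [10, Lemma 3].

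## 4 Conclusions and future work

The two covers of a half-integer point are the columns of a balanced table of successors, and the counter of the circuit algorithm is the number of bipartite components of a graph. The first description extends to every denominator. The second depends on each tight cut containing at most two arcs of the support, which can fail for denominator three. A comparably simple vertex test for that case would be useful in an enumeration by triples of covers.

## Appendix A A vertex with two shorted circuits

Proposition 1, like [10, Proposition 2], accepts a point when *all* circuits are shorted. The overview at the start of [10, Section 4] instead asks for a *single* shorted circuit. The following example shows that this second condition is too strong.

Take eight nodes $p_i,q_i$ with $i\in\mathbb Z_4$, and give value $1/2$ to the sixteen arcs

$$p_ip_{i+1},\qquad p_iq_i,\qquad q_ip_{i+1},\qquad q_iq_{i+2}.$$

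The equations (1a) hold. The $p$-nodes span a 4-cycle, and the $q$-nodes span two 2-cycles, on $Q_0=\{q_0,q_2\}$ and $Q_1=\{q_1,q_3\}$. Each $q$-node is joined to the $p$-nodes by two arcs, and each $p$-node is joined to each of $Q_0,Q_1$ by one arc. It follows that a set of two nodes other than $Q_0,Q_1$ spans at most one arc, a set of three at most three, and a set of four at most five.

A set $S$ that spans $a$ arcs is left by $2|S|-a$ arcs, and so is its complement. Hence the point lies in $\mathfrak P^8$, and its only tight sets with $2\le|S|\le6$ are $Q_0$, $Q_1$, and their complements.

In every tight pair, the indices of the two tails have the same parity. For $i=0,1$, the eight arcs whose tail index has the parity of $i$ form a cycle in $G_{\mathrm{Deg}}$:

$$p_ip_{i+1},\quad p_iq_i,\quad q_{i+2}q_i,\quad q_{i+2}p_{i+3},\quad p_{i+2}p_{i+3},\quad p_{i+2}q_{i+2},\quad q_iq_{i+2},\quad q_ip_{i+1}.$$

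The tight pair leaving $Q_i$ joins the fourth and eighth of these arcs and creates a 5-cycle. So $G_T$ has two components, and neither is bipartite. The point is a vertex by Theorem 2, and the algorithm ends with two shorted circuits.
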